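# On the Agnostic Complexity of Multiclass Kernel Machines: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a predictor whose error is within $\epsilon$ of the margin error of the best $k$-class linear machine, with no assumption on the distribution. We show that a Gaussian-kernel machine with randomized predictions achieves this with $\mathrm{poly}(k)\exp(\tilde O(D))$ examples and operations, where $D$ bounds the $\ell_4$ norm of the vector of prototype lengths. For prototypes of length at most one and margin $\gamma$, the exponent is $k^{1/4}/\gamma$, whereas standard polynomial approximation gives $k^{1/2}/\gamma$. The same bound holds for intersections of $k$ halfspaces with a margin. Under the Frobenius norm used by Crammer and Singer, the exponent is that of the binary problem up to logarithms. For $k\le\gamma^{-2}$ and excess error of order $1/k$, we prove that the fourth root is optimal for norm-bounded machines that use our loss with any fixed kernel, and for correlational query algorithms. In the same models, when $k$ is a large enough power of $1/\gamma$, the Frobenius, spectral and row norms have exponents $\gamma^{-1}$, $\gamma^{-3/2}$ and $\gamma^{-2}$, up to arbitrarily small powers.

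**Keywords:** Multiclass problems, kernel machines, agnostic learning, approximate degree

## 1. Introduction

A multiclass linear machine keeps one prototype per label and predicts the label whose prototype scores highest. Crammer and Singer (2001) set out to find such a machine with a small error. Since direct minimization is expensive, they minimized a piecewise linear upper bound together with the norm of the prototype matrix. With prototypes of length $b$, this bound may charge order $b$ for a single mistake. Its guarantee is therefore lost once roughly a $1/b$ fraction of the labels is corrupted.

In this paper we ask what it costs a kernel machine to compete with the number of margin mistakes itself. For two classes, $\exp(\tilde O(b))$ examples and operations suffice (Shalev-Shwartz et al., 2011). For $k$ classes, the two general bounds we know of are $\exp(\tilde O(b^2))$, by random projection, and $\exp(\tilde O(b\sqrt k))$, by composing polynomial approximations. Here $\tilde O$ hides powers of $\log(bk/\epsilon)$.

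Our main result is that the exponent is at most
$$\Big(\sum_{r=1}^k\|\bar M_r\|^4\Big)^{1/4}$$
up to logarithms, where $\bar M_1,\dots,\bar M_k$ are the prototypes and the margin is normalized to one. Nothing is assumed about the angles between the prototypes. Table 1 lists the resulting bounds, a further bound for the spectral norm, and our lower bounds.

| Constraint | Upper exponent, up to logarithms | Lower exponent |
|---|---|---|
| Frobenius norm $\le b$ | $b$ | $\Omega(b)$ |
| Spectral norm $\le b$ | $b\min(k,b^2)^{1/4}$ | $b\min(k,b^2)^{1/4-\delta}$ |
| Row norms $\le b$, with $k\le b^2$ | $b\,k^{1/4}$ | $b\,k^{1/4-\delta}$ |
| Row norms $\le b$, with $k\ge b^{C(\delta)}$ | $b^2$ (previously known) | $b^{2-\delta}$ |

Table 1: The logarithm of the complexity. The lower bounds hold for every fixed $\delta>0$ and large parameters, at excess error $1/(20k)$, in the two models of Section 7. They are not bounds against all algorithms.

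Section 3 describes the machine and states its guarantee. The analysis rests on a lemma, proved in Section 4, which says that after Gaussian smoothing one pays only for the square root of the logarithm of a function's Fourier mass. In Section 5 we use it to test many halfspaces at once, and in Section 6 we assemble the tests into a multiclass predictor. Section 7 contains the lower bounds, and Section 8 concludes.

**Related work.** Agnostic learning by $\ell_1$ regression is due to Kalai et al. (2008). Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012) obtained dimension-free bounds for one halfspace by using kernels, and we follow their outline. The exponent $b^2$ comes from the projections of Arriaga and Vempala (2006). The factor $\sqrt k$ is the approximate degree of the OR function (Nisan and Szegedy, 1994).

For *separable* data, Klivans and Servedio (2008) and Beygelzimer et al. (2019) construct polynomials and kernels for intersections of halfspaces and for multiclass machines. Their functions may be very large on misclassified points, which is what the agnostic setting rules out. Recent robust multiclass learners are much faster than ours, but assume Gaussian or log-concave instances (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026).

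Fourth roots are known in the approximation of Boolean functions whose gates share inputs (Childs et al., 2012; Sherstov, 2020; Bun et al., 2021). The last two papers also pay a square root for the logarithm of a coefficient mass, in a basis of conjunctions. Section 4 can be read as a Euclidean counterpart of this idea that applies to arbitrary linear scores.

Our lower bounds use the degree bounds of Bun et al. (2020) and Sherstov (2022). We combine them with averaging over rotations, as in Daniely et al. (2014), and with the duality between approximation and correlational queries, as in Gollakota et al. (2020).

## 2. Preliminaries

Examples $(\bar x,y)$ are drawn from an arbitrary distribution, where $\bar x$ lies on the unit sphere of $\mathbb R^n$ and $y\in\{1,\dots,k\}$, $k\ge2$. Instances in the unit ball can be moved to the sphere by adding a coordinate. No upper bound below depends on $n$.

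Let $\mathbf M$ be a matrix with rows $\bar M_1,\dots,\bar M_k$. We say that $y$ *wins with a margin* at $\bar x$ if
$$\bar M_y\cdot\bar x\ \ge\ 1+\bar M_r\cdot\bar x\qquad\text{for all } r\ne y .$$
The *margin error* $\mathrm{err}_1(\mathbf M)$ is the probability that the label of a random example does not win with a margin. Unit prototypes with margin $\gamma$ correspond to rows of length $1/\gamma$.

Let $\|\mathbf M\|_{2,p}$ be the $\ell_p$ norm of the vector of row lengths, and let $\|\mathbf M\|_{\rm op}$ be the spectral norm. The Frobenius norm is $\|\mathbf M\|_{2,2}$. Define
$$\Gamma(\mathbf M)=\min\Big\{\|\mathbf M\|_{2,4},\ \ \|\mathbf M\|_{\rm op}^{3/2},\ \ \|\mathbf M\|_{2,\infty}^2\Big\}. \tag{1}$$
We have $\|\mathbf M\|_{2,4}\le\|\mathbf M\|_{2,2}$ and $\|\mathbf M\|_{2,4}\le k^{1/4}\|\mathbf M\|_{2,\infty}\le k^{1/4}\|\mathbf M\|_{\rm op}$. Hence $\Gamma$ is bounded by each entry in the middle column of Table 1.

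For a kernel $K$ and $f=(f_1,\dots,f_k)$, we write $\|f\|_K^2$ for the sum of the squared reproducing kernel norms of the $f_r$. We write $a^+=\max(a,0)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. Constructing the predictor

We use the Gaussian kernel $K(\bar x,\bar x')=\exp(-T\|\bar x-\bar x'\|^2/2)$ and the convex loss
$$\varphi(\bar z,y)=1-z_y+\Big(\sum_r z_r^+-1\Big)^+ . \tag{2}$$
Given $m$ examples, the machine solves
$$\min_f\quad \lambda\|f\|_K^2+\frac1m\sum_{i=1}^m\varphi(f(\bar x_i),y_i). \tag{3}$$
By the representer theorem, this is a convex quadratic program with $O(mk)$ variables and constraints.

At an instance with scores $\bar z=f(\bar x)$, the machine predicts $r$ with probability $z_r^+/\max(1,Z)$, where $Z=\sum_s z_s^+$. Any remaining probability is assigned arbitrarily. If $Z>1$, then $z_y^+-z_y^+/Z\le Z-1$. So in all cases the probability of a mistake is at most $\varphi(\bar z,y)$.

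**Theorem 1** *There is an absolute constant $C$ for which the following holds. Let $D\ge1$ and $0<\epsilon<1$, and set*
$$T=CD\ln^3(2Dk/\epsilon),\qquad \lambda=\epsilon e^{-3T},\qquad m\ge 2ke^{3T}/\epsilon^2 .$$
*Let $\mathrm{opt}$ be the infimum of $\mathrm{err}_1(\mathbf M)$ over all $\mathbf M$ with $\Gamma(\mathbf M)\le D$. Then, for every distribution:*

1. *The expected error of the machine of Eq. (3) is at most $\mathrm{opt}+5\epsilon$.*
2. *With the Crammer–Singer loss $\max_{r\neq y}(1+z_r-z_y)^+$ in place of $\varphi$, and with argmax prediction, the expected error is at most $2\,\mathrm{opt}+5\epsilon$.*

*If the infimum is restricted to $\|\mathbf M\|_{2,4}\le D$, both claims hold with $T=CD\ln^3(2D/\epsilon)$.*

The theorem follows from an approximation result, which is proved in Sections 4–6.

**Theorem 2** *Let $T$ and $\mathbf M$ be as in either version of Theorem 1. There is an $f$ with $\|f\|_K^2\le e^{3T}$ such that, at every point of the sphere,*
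$$f_r(\bar x)\ge-\epsilon\ \text{ for all } r,\qquad \sum_r f_r(\bar x)^+\le1+\epsilon,$$
*and $f_y(\bar x)\ge1-\epsilon$ if $y$ wins with a margin at $\bar x$.*

**Proof of Theorem 1** For a convex loss that is $\rho$-Lipschitz in $f$, the regularized minimizer has expected risk at most
$$\mathrm{risk}(f)+\lambda\|f\|_K^2+\frac{2\rho^2}{\lambda m}$$
for every fixed $f$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Since $K(\bar x,\bar x)=1$, both losses have $\rho^2\le k$. For the $f$ of Theorem 2, each of the last two terms is at most $\epsilon$.

For this $f$, the loss $\varphi$ is at most $2\epsilon$ when the label wins with a margin, and at most $1+2\epsilon$ otherwise. The corresponding bounds for the Crammer–Singer loss are $3\epsilon$ and $2+2\epsilon$. Each loss dominates the error of its prediction rule. Taking the infimum over $\mathbf M$ gives both claims. ■

## 4. The cost of a smoothed function

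Let $\|\cdot\|_T$ be the reproducing kernel norm of $\exp(T\bar x\cdot\bar x')$. On the sphere this kernel equals $e^TK$, so
$$\|g\|_K^2=e^T\|g\|_T^2 . \tag{4}$$
We say that a real function $g$ on the sphere *has cost $T$* if $\|g\|_T\le e^T$.

Tensoring feature maps gives $\|gh\|_{T+T'}\le\|g\|_T\|h\|_{T'}$. Thus costs add under multiplication. Taking $h=1$ shows that $\|g\|_T$ does not increase with $T$, so a function of cost $T$ has every larger cost. A sum of $J$ functions of cost $T$ has cost $T+\ln J$.

We say that $F:\mathbb R^n\to\mathbb R$ has *mass* at most $A$ if $F(\bar x)=\int e^{i\bar\omega\cdot\bar x}d\nu(\bar\omega)$ for a complex measure $\nu$ of total variation at most $A$. Mass is subadditive and submultiplicative. For a standard Gaussian vector $\bar\xi$, let
$$F_\sigma(\bar x)=\mathbb E\,F(\bar x+\sigma\bar\xi).$$

**Lemma 3** *Let $F$ have mass at most $e^a$, where $a>0$.*

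1. *$F_\sigma$ is uniformly within $e^{-a}$ of a function of cost $a+2\sqrt a/\sigma$.*
2. *If $|F|\le1$ on $\mathbb R^n$, then $F_\sigma$ has cost $\sigma^{-2}$.*
3. *If $|F|\le1$ on $\mathbb R^n$, then $F_\sigma$ is uniformly within $e^{-a}$ of a function of cost $3\sqrt a/\sigma$.*

**Proof** Smoothing multiplies $d\nu$ by $\exp(-\sigma^2\|\bar\omega\|^2/2)$. Discard all frequencies longer than $R=2\sqrt a/\sigma$ and take the real part. The error is at most $e^ae^{-2a}$.

In the feature map $\big(\sqrt{T^j/j!}\;\bar x^{\otimes j}\big)_{j\ge0}$, the Taylor series of the cosine gives
$$\|\cos(\bar\omega\cdot\bar x+\phi)\|_T^2\le\sum_j\frac{\|\bar\omega\|^{2j}}{j!\,T^j}=e^{\|\bar\omega\|^2/T}.$$
The truncated function therefore has norm at most $\exp(a+R^2/(2T))$. This is at most $e^T$ for $T=a+R$, which proves the first claim.

For the second claim, let $\Psi_{\bar x}=\exp(\bar x\cdot\bar\xi/\sigma-\|\bar x\|^2/(2\sigma^2))$. Then $\mathbb E\,\Psi_{\bar x}\Psi_{\bar x'}=\exp(\bar x\cdot\bar x'/\sigma^2)$, so $\Psi$ is a feature map for $T=\sigma^{-2}$. Also $F_\sigma(\bar x)=\mathbb E[F(\sigma\bar\xi)\Psi_{\bar x}]$. Hence $\|F_\sigma\|_T\le1$.

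For the third claim, use the first if $\sqrt a\le1/\sigma$, and the second otherwise. ■

## 5. Testing many halfspaces at once

Fix a matrix $\mathbf A$ with $q$ rows of length at most $b$, where $b\ge1$, and thresholds $t_1,\dots,t_q$. A *$\delta$-test* is a function $g$ from the sphere to $[-\delta,1+\delta]$ such that

- $g(\bar x)\ge1-\delta$ if $\bar A_r\cdot\bar x\le t_r$ for all $r$;
- $g(\bar x)\le\delta$ if $\bar A_r\cdot\bar x\ge t_r+1/4$ for some $r$.

The standard construction applies a Chebyshev polynomial of degree about $\sqrt q$ to a soft count of the violated constraints. Its frequencies reach about $b\sqrt q$, but its mass is only $\exp(\tilde O(\sqrt q))$. The gap in the definition lets us smooth at a scale $\sigma\approx1/b$, and Lemma 3 then gives cost about $bq^{1/4}$.

**Lemma 4** *Let $\ell\ge20$ be an integer with $q,b\le e^\ell$, and let $\delta=e^{-\ell/2}$. There are $\delta$-tests of each of the following costs:*

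1. *$O(b\,q^{1/4}\ell^{3/2})$;*
2. *$O(b^2\ell)$;*
3. *$O(b^{3/2}\ell^3)$, provided that $\|\mathbf A\|_{\rm op}\le b$ and all $t_r\ge0$.*

**Proof** Clipping the thresholds to $[-b-1,b+1]$ changes neither condition in the definition, so assume they lie there. Set $s=1/(128\sqrt\ell)$ and $\sigma=s/b$. A centered Gaussian of standard deviation at most $s$ exceeds $1/64$ in absolute value with probability at most $e^{-2\ell}$.

*The soft count.* For a bounded interval $I$ and a standard normal $\zeta$, define
$$W_I(z)=\Pr[z+s\zeta\in I]. \tag{5}$$
This function takes values in $[0,1]$. Its Fourier transform is bounded by $|I|e^{-s^2\omega^2/2}$, so its mass is at most $|I|/s$. Put
$$S(\bar x)=\sum_{r=1}^q W_{[t_r+1/8,\;b+2]}(\bar A_r\cdot\bar x).$$
Then $0\le S\le q$ on $\mathbb R^n$, and $S$ has mass $e^{O(\ell)}$.

*The outer polynomial.* For an integer $N\ge1$, let $d=\lceil\sqrt{2N}\rceil\le2\sqrt N$. With $\mathcal T_d$ the Chebyshev polynomial, put
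$$Q(u)=\left(\frac{\mathcal T_d\big(1+\frac{1-2u}{2N}\big)}{\mathcal T_d\big(1+\frac1{2N}\big)}\right)^{2\ell}.$$
The denominator inside the parentheses is at least $1+d^2/(2N)\ge2$. Thus
$$Q(0)=1,\qquad 0\le Q\le1\ \text{ on }[0,N],\qquad Q\le4^{-\ell}\ \text{ on }[1/2,N].$$
Markov's inequality for derivatives gives $|Q'|\le(2d\ell)^2/N\le16\ell^2$ on $[0,N]$.

The absolute values of the coefficients of $\mathcal T_d$ sum to at most $3^d$. Hence $F=Q\circ S$ has mass at most $e^a$, where
$$a=C_1\sqrt N\,\ell^2$$
and $C_1\ge1$ is an absolute constant.

*Claims 1 and 2.* Take $N=q$, so that $0\le F\le1$ everywhere. With probability at least $1-e^{-\ell}$, all the shifts $\sigma\bar A_r\cdot\bar\xi$ are at most $1/64$ in absolute value. Consider this event.

If all the constraints hold at $\bar x$, then $S(\bar x+\sigma\bar\xi)\le qe^{-2\ell}\le e^{-\ell}$, so $F(\bar x+\sigma\bar\xi)\ge1-16\ell^2e^{-\ell}$. If a constraint is violated by $1/4$, then $S(\bar x+\sigma\bar\xi)\ge1/2$, so $F(\bar x+\sigma\bar\xi)\le4^{-\ell}$.

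Since $20\ell^2e^{-\ell}\le\delta$, every function within $e^{-a}$ of $F_\sigma$ is a $\delta$-test. Lemma 3 supplies one of cost $3\sqrt a/\sigma=O(bq^{1/4}\ell^{3/2})$ and one of cost $\sigma^{-2}=O(b^2\ell)$.

*Claim 3.* Take $N=\lceil2050b^2+4C_1^2\ell^2\rceil$. For a unit vector $\bar x$, at most $1024b^2$ scores exceed $1/32$. A row whose score and shift are both at most $1/32$ contributes at most $e^{-2\ell}$ to $S$, because $t_r\ge0$. Therefore $S(\bar x+\sigma\bar\xi)>N$ requires at least $N/2$ shifts above $1/32$.

In that case, the Euclidean distance from $\sigma\mathbf A\bar\xi$ to the cube $[-1/64,1/64]^q$ is at least $\sqrt{N/2}/64$. This distance is an $s$-Lipschitz function of $\bar\xi$ with median zero. Gaussian concentration gives
$$\Pr[S(\bar x+\sigma\bar\xi)>N]\le\exp\Big(-\frac{N/2}{64^2\cdot2s^2}\Big)=e^{-N\ell}\le e^{-2a}.$$

Since $|F|\le e^a$, this event contributes at most $e^{-a}$ in absolute value to $F_\sigma(\bar x)$. Outside it, $0\le F\le1$ and the estimates above apply. The first part of Lemma 3 now gives a $\delta$-test of cost $a+2\sqrt a/\sigma=O(b^{3/2}\ell^3)$. ■

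The lemma already yields a result for polytopes. Consider the constraints $\bar w_r\cdot\bar x\le t_r$, $r=1,\dots,k$, with unit normals. Count a positive example as a $\gamma$-margin error unless it satisfies every constraint with slack $\gamma$. Count a negative example as such an error unless it violates some constraint by at least $\gamma$.

**Corollary 5** *For $0<\gamma\le1$ and every distribution on the sphere with binary labels, a Gaussian-kernel machine trained on $\exp\big(O(k^{1/4}\gamma^{-1}\ln^{3/2}(2k/(\gamma\epsilon)))\big)$ examples has expected error at most $\epsilon$ plus the least $\gamma$-margin error of an intersection of $k$ halfspaces.*

**Proof** Let $g$ be the test of Lemma 4(1) for the rows $\bar w_r/\gamma$ and thresholds $t_r/\gamma$, with $\delta\le\epsilon/10$. Apply the proof of Theorem 1 to $f=(g,1-g)$, with $\epsilon/5$ in place of $\epsilon$. ■

## 6. Assembling the multiclass predictor

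It is tempting to apply Lemma 4 to the differences $\bar M_r-\bar M_y$. But one long prototype would then make all the differences long. We instead locate the score of $y$ in a short interval and compare the other scores with a constant.

**Proof of Theorem 2** Let $\ell=\lceil C_2\ln(2Dk/\epsilon)\rceil$ for a large constant $C_2$, and let $\delta$ and $s$ be as in Lemma 4. Write $z_r=\bar M_r\cdot\bar x$. Since $\Gamma(\mathbf M)\le D$ and $D\ge1$, every row has length at most $D$.

*Locating a score.* For integers $|j|\le4D+4$, put $I_j=[j/4,(j+1)/4)$ and
$$w_{y,j}(\bar x)=\mathbb E\;W_{I_j}\big(\bar M_y\cdot(\bar x+(s/D)\bar\xi)\big).$$
For each $y$, these functions are nonnegative and sum to at most one. Call $j$ *relevant* if $I_j$ is within $1/32$ of $z_y$. The relevant indices carry total weight at least $1-2e^{-2\ell}$. By Lemma 3(3), each $w_{y,j}$ is within $\delta$ of a function $\tilde w_{y,j}$ of cost $O(D\ell)$.

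*Testing the other scores.* We next build an $O(\ell\delta)$-test $g_{y,j}$ of cost $O(D\ell^3)$ for the rows $r\ne y$, with the common threshold $j/4-1/2$. The test for an empty set of rows is the constant one. There is a case for each term in Eq. (1).

(a) Suppose $\|\mathbf M\|_{2,4}\le D$. If there are at least two rows shorter than $1/2$, none of them ever wins with a margin. In that case, delete them at the outset and set their $f_r$ to zero. At most $16D^4+1$ rows remain, so we may assume $k\le16D^4+1$. This is why $k$ can be dropped from the logarithm.

Group the rows by length, using the ranges $[0,1],(1,2],(2,4],\dots$. There are at most $\ell$ nonempty groups. A group with $q$ rows and upper endpoint $b$ satisfies $bq^{1/4}\le3D$. Let $g_{y,j}$ be the product of the tests of Lemma 4(1) over the groups. Its cost is $O(D\ell^{5/2})$.

(b) Suppose $\|\mathbf M\|_{2,\infty}^2\le D$. Use Lemma 4(2) with $b=\sqrt D$.

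(c) Suppose $\|\mathbf M\|_{\rm op}\le b=D^{2/3}$. If $k\le16b^2+1$, use Lemma 4(1). Otherwise keep only the indices $j\ge2$, whose thresholds are nonnegative, and use Lemma 4(3).

This restriction loses nothing. Since $\sum_rz_r^2\le b^2$, some $r\ne y$ has $z_r\ge-1/4$. If $y$ wins with a margin, then $z_y\ge3/4$, so every relevant index has been kept.

*The predictor.* Define
$$f_y=\sum_j\tilde w_{y,j}\;g_{y,j}.$$
Let $j$ be relevant. If $y$ wins with a margin, then every $r\ne y$ satisfies
$$z_r\le\frac{j+1}4+\frac1{32}-1\le\frac j4-\frac12,$$
so $g_{y,j}$ is close to one. If some $r\ne y$ has $z_r\ge z_y$, then
$$z_r\ge\frac j4-\frac1{32}\ge\Big(\frac j4-\frac12\Big)+\frac14,$$
so $g_{y,j}$ is close to zero.

It follows that, for some $\eta=O(D\ell\delta)$:

- $-\eta\le f_y\le1+\eta$ everywhere on the sphere;
- $f_y\ge1-\eta$ when $y$ wins with a margin;
- $f_y\le\eta$ unless $y$ is the unique maximizer among the retained rows.

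At most one label is a unique maximizer, so $\sum_yf_y^+\le1+k\eta$. For large $C_2$ we have $k\eta\le\epsilon$.

Finally, each $f_y$ has cost $O(D\ell^3)$, which is at most $T-\ln k$ for large $C$. Thus $\sum_y\|f_y\|_T^2\le e^{2T}$, and Eq. (4) completes the proof. ■

## 7. Lower bounds

We now ask whether a different kernel could do better. We also consider *correlational query* algorithms. Such an algorithm submits functions $g(\bar x,y)\in[-1,1]$ with $\sum_yg(\bar x,y)=0$ for every $\bar x$. It receives their expectations up to a tolerance, and it finally outputs a possibly randomized classifier.

Let $\mathcal M$ be a set of matrices with $k$ rows, and let $\mathrm{opt}=\inf_{\mathcal M}\mathrm{err}_1$. We call $\mathcal M$ *$\Delta$-hard* if, in some dimension, both of the following hold.

1. For every kernel $K$ with a measurable feature map into the unit ball of $\ell_2$, there is a distribution on which every $f$ with $\|f\|_K\le e^\Delta$ has $\mathbb E\,\varphi(f(\bar x),y)>\mathrm{opt}+1/(20k)$.
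2. For every algorithm that makes at most $e^\Delta$ correlational queries of tolerance $e^{-\Delta}$, there are a distribution and valid answers for which, with probability at least $1/2$, its error exceeds $\mathrm{opt}+1/(20k)$.

The first property says that no fixed kernel admits a norm bound of $e^\Delta$ in Theorem 2 when $\epsilon$ is a small multiple of $1/k$. This accuracy changes only the logarithmic factors in our upper bounds.

**Theorem 6** *There is an absolute $c>0$ such that, for every $0<\delta<1/8$, the following hold with some constant $C(\delta)$.*

1. *If $b\ge C(\delta)$, then $\{\|\mathbf M\|_{2,2}\le b\}$ is $cb$-hard.*
2. *If $\min(k,b^2)\ge C(\delta)$, then $\{\|\mathbf M\|_{\rm op}\le b\}$ is $b\min(k,b^2)^{1/4-2\delta}$-hard. So is the larger set $\{\|\mathbf M\|_{2,\infty}\le b\}$.*
3. *If $b\ge C(\delta)$ and $k\ge b^{C(\delta)}$, then $\{\|\mathbf M\|_{2,\infty}\le b\}$ is $b^{2-3\delta}$-hard.*

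We first reduce hardness to a question about polynomials. Two difficulties are specific to multiclass problems. Labels may reveal the individual prototypes, and several prototypes may tie for the top score. We use nearly uniform labels against the first and random offsets against the second.

Let $2\le k_0\le k$, $G=100\ln(1000k_0)$ and $\theta\ge G$. Let $\mathbf A$ be a $(k_0-1)\times q$ matrix. A *separator* is a polynomial $p$ that maps the unit ball of $\mathbb R^q$ into $[-0.1,1.1]$ and satisfies, on that ball,
$$p(\bar x)\ge0.89\ \text{ if }\ \max_r\bar A_r\cdot\bar x\ge\theta+G,\qquad p(\bar x)\le0.11\ \text{ if }\ \max_r\bar A_r\cdot\bar x\le\theta-G.$$

**Lemma 7** *Suppose there is no separator of degree at most $\Delta$, where $\Delta\ge100$. Then there is a $(\Delta/10)$-hard set of matrices that all satisfy*
$$\|\mathbf M\|_{2,\infty}\le2\|\mathbf A\|_{2,\infty}+4\theta,\qquad\|\mathbf M\|\le2\|\mathbf A\|+4\theta\sqrt{k_0},$$
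*where the second inequality holds for both the spectral and the Frobenius norm.*

**Proof** *Random offsets.* Let $\beta_1,\dots,\beta_{k_0}$ be independent exponential variables of mean $100$. Give label $r<k_0$ the score $\bar A_r\cdot\bar x+\beta_r$, give label $k_0$ the score $\theta+\beta_{k_0}$, and give any further labels the score zero. Let $h_\beta(\bar x)\le k_0$ be the winner.

By the lack of memory of the exponential law, for each $\bar x$ the winner has margin at least one with probability at least $0.99$. Also, all $\beta_r$ are at most $G$ with probability at least $0.999$.

The function $F(\bar x)=\Pr[h_\beta(\bar x)\ne k_0]$ is continuous, and any polynomial within $0.1$ of it on the ball is a separator. By the Hahn–Banach theorem there is a signed measure $\psi$ on the ball, of total variation one, that annihilates all polynomials of degree at most $\Delta$ and satisfies $\int F\,d\psi\ge0.1$.

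*The distribution.* Let $\chi=d\psi/d|\psi|\in\{\pm1\}$. Put
$$v_r=\frac1{k(k_0-1)}\ \ (r<k_0),\qquad v_{k_0}=-\frac1k,\qquad v_r=0\ \ (r>k_0).$$
Draw $\bar x$ from $|\psi|$, and then draw $y$ with probability $1/k+\chi(\bar x)v_y$.

Averaged over $\beta$, the probability that $y$ wins with a margin is at least
$$\frac1k+\mathbb E_\beta\int v_{h_\beta(\bar x)}\,d\psi-\frac{0.02}k\ \ge\ \frac{1.08}k .$$
Here we used $\int d\psi=0$ and $v_r-v_{k_0}\ge1/k$ for $r<k_0$. For each $\beta$ this probability is at most $2/k$. So we can fix a $\beta$, with all entries at most $G$, for which it is at least $1.07/k$.

Let $\bar u$ be uniform on the unit sphere of $\mathbb R^{\lceil200\Delta\rceil}$, independently of $(\bar x,y)$. Form the unit vector
$$\tilde x=\tfrac12\Big(\bar x,\ 1,\ \sqrt{3-\|\bar x\|^2}\;\bar u\Big). \tag{6}$$
For an orthogonal matrix $U$, let $\mathcal P_U$ be the law of $(U\tilde x,y)$. The scores above are linear in $U\tilde x$, and their matrix obeys the stated norm bounds. Hence $\mathrm{opt}\le1-1.07/k$ under every $\mathcal P_U$.

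Let $\psi_U$ be the signed measure that $\psi$ and $\bar u$ induce on $U\tilde x$. Appendix A shows that, for Haar-distributed $U$ and every measurable $\Phi$ with values in the unit ball of $\ell_2$,
$$\mathbb E_U\Big\|\int\Phi\,d\psi_U\Big\|^2\le\eta,\qquad\text{where }\eta=5(2/3)^\Delta. \tag{7}$$

*Kernels.* Given a feature map $\Phi$, choose $U$ with $\|\int\Phi\,d\psi_U\|\le\sqrt\eta$. Eq. (2) implies $\varphi(\bar z,y)\ge1-z_y+(\sum_rz_r-1)/k$. Therefore
$$\mathbb E\,\varphi\ \ge\ 1-\frac1k-\sum_yv_y\int f_y\,d\psi_U\ \ge\ 1-\frac{1+2\sqrt\eta\,\|f\|_K}k .$$
For $\|f\|_K\le e^{\Delta/10}$ this exceeds $1-1.02/k$, as required.

*Queries.* Answer every query with zero, so that the queries and the output do not depend on $U$. The true value of a query $g$ is $\int\sum_yv_yg(\cdot,y)\,d\psi_U$. By Eq. (7) and Chebyshev's inequality, all the answers are valid except with probability $e^{3\Delta/10}\eta$.

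If the output predicts $y$ with probability $p_y(\cdot)$, its accuracy is $1/k+\int\sum_yv_yp_y\,d\psi_U$. This is below $1.02/k$ except with probability $2500\eta$. The two exceptional probabilities sum to less than $1/2$, so some fixed $U$ defeats the algorithm. ■

**Proof of Theorem 6** Suppose a separator $p$ has degree $d$, and let $p_j$ be its homogeneous parts. V. Markov's coefficient inequality, applied on lines through the origin, gives
$$|p_j(\bar x)|\le1.1\,\frac{(d\|\bar x\|)^j}{j!}. \tag{8}$$
In each case we bound $d$ from below and apply Lemma 7.

*Claim 1.* Take $k_0=2$, $q=1$, $\theta=G$ and $\mathbf A=2Gt$, where $t=(b-6G)/(4G)$. Then
$$0.78\le p(1/t)-p(0)\le1.1\,(e^{d/t}-1),$$
so $d\ge t/2$.

*Claim 2.* Fix an integer $w\ge1/\delta$. The $w$-distinctness function asks whether some value appears at least $w$ times in a list of $N$ values from $\{1,\dots,R\}$, written in binary. Bun et al. (2020) prove that, for a suitable $R=O_w(N)$, approximating this function within $1/3$ on all inputs requires degree $\tilde\Omega(N^{3/4-1/(2w)})$.

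Let $\kappa=\min(k,b^2)$, $N=\lfloor\kappa^{1-\delta}\rfloor$, $t=b/\sqrt\kappa\ge1$ and $k_0=2R+1$. With $\bar e_r$ the coordinate vectors of $\mathbb R^R$, let $\mathbf A$ have the rows $\pm4Gt\sqrt{wN}\,\bar e_r$, and set
$$\theta=2G\sqrt w\,\big(\sqrt w+\sqrt{w-1}\big).$$
For large $\kappa$ we have $k_0\le k$, and the spectral bound in Lemma 7 is $O_w(Gt\sqrt N)\le b$.

To a list with frequencies $c_1,\dots,c_R$, associate the points with coordinates $\pm t^{-1}\sqrt{c_r/N}$. They have length $1/t$, and their largest score is $4G\sqrt{w\max_rc_r}$. This is at least $\theta+G$ if some $c_r\ge w$, and at most $\theta-G$ otherwise.

Truncate $p$ at degree $J=\lceil6d/t\rceil+4$. By Eq. (8), its values at these points change by less than $0.07$. Averaging over the coordinate signs leaves a polynomial of degree at most $J$ in the frequencies. Each frequency has degree at most $\lceil\log_2R\rceil$ in the input bits.

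We have thus approximated $w$-distinctness within $1/3$ by degree $J\lceil\log_2R\rceil$. For large $\kappa$ this forces
$$d\ge tN^{3/4-\delta}\ge20\,b\,\kappa^{1/4-2\delta}.$$

*Claim 3.* Sherstov (2022) constructs DNF formulas on $q$ variables, of constant width $w=w(\delta)\ge2$, whose $1/3$-approximate degree is $\Omega_\delta(q^{1-\delta})$. Take $q=\lfloor b^{2-\delta}\rfloor$. Repeat literals so that every term has exactly $w$ of them. There are at most $(2q)^w$ distinct terms, which is less than $k$ for a suitable $C(\delta)$.

Represent an assignment $\bar a\in\{\pm1\}^q$ by $\bar x=\bar a/\sqrt q$. Give each term a row whose score is $G$ times the sum of its $\pm1$-valued literals. The score is $Gw$ if the term holds and at most $G(w-2)$ otherwise.

With $\theta=G(w-1)$, every separator approximates the formula. Hence $d\ge20\,b^{2-3\delta}$ for large $b$. The row bound in Lemma 7 is $O_w(G\sqrt q)\le b$. ■

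The theorem also shows that the index four in Eq. (1) cannot be raised. Take $k=\lfloor b^2\rfloor$ in Claim 2. The hard matrices then satisfy $\|\mathbf M\|_{2,p}\le B$, where $B=b^{1+2/p}$, and they are $B^{3p/(2p+4)-O(\delta)}$-hard. In the two models above, the worst-case exponent for $\|\mathbf M\|_{2,p}\le B$ is therefore nearly linear in $B$ for $2\le p\le4$, and polynomially larger for every $p>4$.

## 8. Summary

A Gaussian-kernel machine can match the margin error of the best multiclass linear machine on every distribution, with an exponent governed by the $\ell_4$ norm of the prototype lengths. Under the Frobenius norm, additional classes do not increase the exponent beyond logarithmic factors. Under a bound on each prototype, they increase it by at most their fourth root, up to logarithms.

Two questions remain open. For row norms at most $b$, our bounds do not meet when $k$ lies between $b^2$ and a large power of $b$. Also, our lower bounds do not cover methods that adapt their features to the instances. Diakonikolas, Kane and Ren (2025) show that general statistical queries outperform correlational ones for agnostic learning of disjunctions, and we do not know whether the same happens here.

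## Appendix A. Averaging over rotations

We prove Eq. (7). Let $n$ be the dimension of $\tilde x$, and write $\tilde\psi=\psi_I$. This measure has total variation at most one. Averaging a polynomial in $\tilde x$ over $\bar u$ removes the odd powers of the square root in Eq. (6), leaving a polynomial in $\bar x$ of no larger degree. Hence $\tilde\psi$ annihilates polynomials of degree at most $\Delta$.

Let $g=\sum_jg_j$ be the spherical harmonic expansion of a bounded measurable function, with $L_2$ norms taken under the uniform probability measure. Let $P_j$ be the Gegenbauer polynomial of the sphere in $\mathbb R^n$, normalized by $P_j(1)=1$. The Funk–Hecke formula gives
$$\mathbb E_U\Big(\int g\,d\psi_U\Big)^2=\sum_j\|g_j\|_{L_2}^2\iint P_j(\tilde x\cdot\tilde x')\,d\tilde\psi\,d\tilde\psi . \tag{9}$$
The terms with $j\le\Delta$ vanish. For the others we use the Laplace representation
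$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,V\big)^j,$$
where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Both formulas can be found in Atkinson and Han (2012).

Eq. (6) gives $|\tilde x\cdot\tilde x'|\le1/2+|\bar u\cdot\bar u'|$. By the spherical cap bound, both $|\bar u\cdot\bar u'|$ and $|V|$ are at most $0.1$, except with probability $4e^{-\Delta}$. When they are, the expression raised to the power $j$ has modulus at most $\sqrt{0.37}<2/3$. Its modulus is always at most one.

Each remaining double integral in Eq. (9) is therefore at most $(2/3)^\Delta+4e^{-\Delta}\le\eta$, and the sum is at most $\eta\|g\|_{L_2}^2$. Summing over the coordinates of $\Phi$ proves Eq. (7).
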